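# A MARTINGALE-FREE CONVERGENCE PROOF FOR STOCHASTIC COMPOSITIONAL GRADIENT DESCENT WITH MARKOV SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic compositional gradient descent (SCGD) minimizes a convex function $f(g(x))$ from noisy evaluations. Wang and Liu (2016) proved that it converges almost surely under Markov noise. We give a short, elementary proof of their theorem. Its only probabilistic estimate is a second-moment bound for a running average of the noise, and the rest is a deterministic argument on one sample path. The proof dispenses with one of the original stepsize conditions. With constant stepsizes, the same lemmas give the $\mathcal O(T^{-1/4})$ error bound that Wang and Liu conjectured.

## 1 INTRODUCTION

We study the problem

$$\min_{x\in X}\ \{F(x)=f(g(x))\},\tag{1}$$

in which $X\subset\Re^n$ is compact and convex, $g:\Re^n\to\Re^m$ and $f:\Re^m\to\Re$ are smooth, and $F$ is convex. Neither $f$ nor $g$ has to be convex, and both are accessible only through noisy samples.

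The SCGD method of Wang, Fang, and Liu (2017) pairs a projected gradient step in $x$ with a faster recursion that estimates $g(x)$. Wang and Liu (2016) extended its analysis from independent samples to Markov samples. Their main theorem states that the iterates converge almost surely to a solution of (1). To prove it, they cut time into blocks of growing length, compare each iterate with the first one in its block, bound the resulting conditional biases, and apply the supermartingale theorem of Robbins and Siegmund (1971) at the block endpoints. The existence of suitable blocks is a hypothesis of their theorem.

We know of no other published proof of that theorem, but there are several general methods for Markov noise. One can condition on a time far enough in the past (Duchi et al. 2012; Fort, Juditsky, and Liang 2026). One can extract a martingale by solving a Poisson equation (Benveniste, Métivier, and Priouret 1990; Liu, Xie, and Zhang 2026). One can also compare the iterates with a differential equation, as Mahadevan et al. (2026) do for two timescales when the equilibrium is unique.

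The proof in this paper needs no blocks or time lags, no Poisson or differential equation, and no martingale convergence theorem. We form a running average $z_k$ of the noise with weights $\gamma_k$. Expanding a square shows that $\sum_k\gamma_k\|z_k\|^2$ has finite mean whenever $\sum_k\gamma_k^2<\infty$. We use this fact once for each of the two recursions, and we finish with the convergence of bounded monotone sequences.

Averaging the noise is an old idea; see Ljung (1978) and Wang, Chong, and Kulkarni (1997). Bravo and Cominetti (2024) use it for nonexpansive iterations, and Chandak (2025) for two timescales. The closest analysis is that of Chandak et al. (2026). They bound the averaged noise through its autocovariances and subtract it from the iterate, obtaining moment bounds for unconstrained, strongly monotone problems. Lemmas 1 and 2 below are instances of that technique. Lemma 3 starts from the usual one-step estimate for SCGD and adds a small correction, in the manner of the perturbed Lyapunov functions of Kushner and Yin (2003). The two limit arguments at the end are also classical; compare Ermoliev (1969) and Bertsekas and Tsitsiklis (2000). Our contribution is to combine these devices so that second moments suffice for (1). The step that makes this work is to average the gradient noise on a third timescale, which appears only in the analysis.

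**Notation** A prime denotes transposition and $\|\cdot\|$ the Euclidean norm, which for matrices is the Frobenius norm. A tuple of vectors and matrices is treated as one long vector. The matrix $\nabla g$ is $n\times m$, so $\nabla F(x)=\nabla g(x)\nabla f(g(x))$. We write $\Pi_X$ for the projection onto $X$ and $F^*$ for the optimal value. Constants in $\mathcal O(\cdot)$ are deterministic and depend only on the data in Assumption 1, the starting point, and the constants $B,C$ in Assumption 2. In particular, they do not depend on the stepsizes or on the mixing rate $\rho$.

## 2 ORACLE, ALGORITHM, AND ASSUMPTIONS

At a point $x\in X$, the oracle returns $g(x)+v$ and $\nabla g(x)+\tilde v$. At a point $y\in\Re^m$, it returns $\nabla f(y)+w$.

**Algorithm 1** (SCGD) Fix $x_0\in X$, $y_0\in\Re^m$, and deterministic stepsizes $\alpha_k,\beta_k\in(0,1)$. For $k=0,1,\dots$, set

$$y_{k+1}=(1-\beta_k)y_k+\beta_k\big(g(x_k)+v_k\big),\tag{2}$$

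$$x_{k+1}=\Pi_X\{x_k-\alpha_kG_k\},\qquad G_k=\big(\nabla g(x_k)+\tilde v_k\big)\big(\nabla f(y_{k+1})+w_k\big).\tag{3}$$

We collect the noise in one vector,

$$\xi_k=(v_k,\ w_k,\ \tilde v_k,\ \tilde v_kw_k),$$

and let $\mathscr F_k$ be the $\sigma$-field generated by $\xi_0,\dots,\xi_{k-1}$. It determines the iterates up to $(x_k,y_k)$. The assumptions are those of Wang and Liu (2016).

**Assumption 1** (Regularity)

(i) $X$ is compact and convex, and $F$ is convex on $X$.

(ii) $\nabla g$ is bounded and Lipschitz on $X$.

(iii) $\nabla f$ is bounded and Lipschitz on a fixed set containing $g(X)$ and the query points $y_1,y_2,\dots$.

**Assumption 2** (Markov Noise) There are constants $B$, $C$, and $\rho\in(0,1)$ such that, almost surely,

(i) $\|\xi_k\|\le B$ for all $k$;

(ii) $\|\mathbf E[\xi_t\mid\mathscr F_s]\|\le C\rho^{t-s+1}$ for all $0<s<t$.

Wang and Liu name only $g(X)$ in Assumption 1(iii), but they also assume throughout that $\nabla f$ is Lipschitz, and they use this at $y_{k+1}$. Their standing assumption implies our form of (iii), because the $y_k$ are uniformly bounded: each is a convex combination of $y_0$ and the vectors $g(x_j)+v_j$.

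We need just one consequence of Assumption 2(ii). If $j\ge i+2$, conditioning on $\mathscr F_{i+1}$ gives $|\mathbf E[\xi_i'\xi_j]|\le BC\rho^{j-i}$. If $|i-j|\le1$, then $|\mathbf E[\xi_i'\xi_j]|\le B^2$. Hence

$$\sum_{j=0}^\infty\big|\mathbf E[\xi_i'\xi_j]\big|\le\sigma^2\quad\text{for all }i,\tag{4}$$

with $\sigma^2=3B^2+2BC\rho^2/(1-\rho)$. No conditional expectation is used after this point, so all our results remain true with (4) in place of Assumption 2(ii).

## 3 MAIN RESULTS

The first result contains Theorem 1 of Wang and Liu (2016).

**Theorem 1** (Almost Sure Convergence) Suppose that Assumptions 1 and 2 hold, that $\{\alpha_k\}$ is nonincreasing, and that

$$\sum_{k=0}^\infty\alpha_k=\sum_{k=0}^\infty\beta_k=\infty,\qquad\sum_{k=0}^\infty\Big(\alpha_k^2+\beta_k^2+\frac{\alpha_k^2}{\beta_k}\Big)<\infty.\tag{5}$$

Then, with probability 1, $x_k$ converges to an optimal solution of (1) and $\|y_{k+1}-g(x_k)\|\to0$.

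The original theorem requires in addition that $\{\beta_k\}$ decrease, that $\sum_k\min\{\alpha_k,\beta_k\}=\infty$, and that there be integers $N_0<N_1<\cdots$ with

$$\sum_{t=0}^\infty\bigg(\alpha_{N_t}+\beta_{N_t}+\Big(\sum_{k=N_t}^{N_{t+1}-1}(\alpha_k+\beta_k)\Big)^2\bigg)<\infty.\tag{6}$$

Condition (6) is a real restriction. Within a block, $\sum\beta_k^{3/2}\le\beta_{N_t}^{1/2}\sum\beta_k\le\beta_{N_t}+(\sum\beta_k)^2$, so (6) forces $\sum_k\beta_k^{3/2}<\infty$. It therefore excludes $\alpha_k=(k+2)^{-1}$, $\beta_k=(k+2)^{-3/5}$, which Theorem 1 allows.

The other two results concern the averaged iterate $\bar x_T=\frac1T\sum_{k=1}^Tx_k$.

**Theorem 2** (Error Bound for Constant Stepsizes) Under Assumptions 1 and 2, if $\alpha_k\equiv\alpha$ and $\beta_k\equiv\beta$, then for all $T\ge1$,

$$\mathbf E\big[F(\bar x_T)-F^*\big]\le\mathcal O\Big(\frac1{T\alpha}+\frac\alpha\beta+(1+\sigma)\sqrt\beta\Big).$$

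Here $1+\sigma=\mathcal O\big(1+\sqrt{\rho/(1-\rho)}\big)$. Since $\sqrt\beta\le\beta^2/\alpha+\alpha/\beta$ and $\sqrt\beta\le(\alpha+\beta)^{3/2}/\alpha$, this bound implies Theorem 2 of Wang and Liu, including its dependence on $\rho$. It thus also implies the $\mathcal O(T^{-1/6})$ rate in their Theorem 3. A different choice of stepsizes gives the rate they conjectured.

**Theorem 3** (Sample Complexity) Under Assumptions 1 and 2, if $T\ge2$, $\alpha_k\equiv T^{-3/4}$, and $\beta_k\equiv T^{-1/2}$, then

$$\mathbf E\big[F(\bar x_T)-F^*\big]\le\mathcal O\Big(\frac{1+\sigma}{T^{1/4}}\Big).$$

## 4 PROOF OF CONVERGENCE

We prove one lemma for the noise and one for each recursion, and then deduce the theorems. We discard once and for all the null set on which Assumption 2(i) fails.

### 4.1 Preliminaries

Let $e_k=y_k-g(x_k)$. The vectors $e_k$ and $G_k$ are uniformly bounded, $\Pi_X$ is nonexpansive, $g$ is Lipschitz on $X$, and $y_{k+1}-y_k=\beta_k(v_k-e_k)$. Therefore

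$$x_{k+1}-x_k=\mathcal O(\alpha_k),\qquad y_{k+1}-g(x_k)=e_k+\mathcal O(\beta_k),\qquad e_{k+1}-e_k=\mathcal O(\alpha_k+\beta_k).\tag{7}$$

**Lemma 1** (Averaged Noise) For deterministic weights $\gamma_k\in(0,1)$, define

$$z_0=0,\qquad z_{k+1}=(1-\gamma_k)z_k+\gamma_k\xi_k.\tag{8}$$

Then $\|z_k\|\le B$, and for every $T$,

$$\mathbf E\sum_{k=0}^T\gamma_k\|z_k\|^2\le\sigma^2\sum_{k=0}^T\gamma_k^2.$$

*Proof.* The first claim follows by induction. Write $z_k=\sum_{j<k}c_{kj}\xi_j$ with deterministic coefficients, and put $s_k=\sum_{j<k}c_{kj}^2$. By (4),

$$\mathbf E\|z_k\|^2\le\sum_{i,j<k}\frac{c_{ki}^2+c_{kj}^2}{2}\,\big|\mathbf E[\xi_i'\xi_j]\big|\le\sigma^2s_k.$$

By (8), $s_0=0$ and $s_{k+1}=(1-\gamma_k)^2s_k+\gamma_k^2$. Hence $\gamma_ks_k\le s_k-s_{k+1}+\gamma_k^2$, and summing over $k$ proves the claim. ■

**Lemma 2** (Tracking by the $y$-Iteration) For every $T$,

$$\mathbf E\sum_{k=0}^T\beta_k\|e_k\|^2\le\mathcal O\bigg(1+\sum_{k=0}^T\Big(\frac{\alpha_k^2}{\beta_k}+\sigma^2\beta_k^2\Big)\bigg).$$

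*Proof.* Take $\gamma_k=\beta_k$ in (8), let $\bar v_k$ be the $v$-component of $z_k$, and put $d_k=e_k-\bar v_k$. By (2) and (8), the noise cancels:

$$d_{k+1}=(1-\beta_k)d_k+\beta_k\,\frac{g(x_k)-g(x_{k+1})}{\beta_k}.$$

Convexity of $\|\cdot\|^2$ and (7) give $\beta_k\|d_k\|^2\le\|d_k\|^2-\|d_{k+1}\|^2+\mathcal O(\alpha_k^2/\beta_k)$. Sum over $k$, and use $\|e_k\|^2\le2\|d_k\|^2+2\|z_k\|^2$ and Lemma 1. ■

**Lemma 3** (Descent of the $x$-Iteration) Let $\gamma_k,z_k$ be as in Lemma 1, and set

$$r_k=\frac{\alpha_k}{\gamma_k},\qquad\delta_k=\alpha_k\big(\|e_k\|+\|z_k\|+\beta_k+r_k\big)+|r_{k+1}-r_k|.$$

On every sample path and for every optimal solution $x^*$, there are numbers $J_k=\|x_k-x^*\|^2+\mathcal O(r_k)$ such that

$$J_{k+1}\le J_k-2\alpha_k\big(F(x_k)-F^*\big)+\mathcal O(\delta_k).\tag{9}$$

*Proof.* Replacing $y_{k+1}$ by $g(x_k)$ in (3) and using (7), we get

$$G_k=\nabla F(x_k)+\big[\nabla g(x_k)w_k+\tilde v_k\nabla f(g(x_k))+\tilde v_kw_k\big]+\mathcal O(\|e_k\|+\beta_k).$$

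The bracket is linear in $\xi_k$. Its inner product with $2(x_k-x^*)$ is $h_k'\xi_k$, where

$$h_k=2\Big(0,\ \ \nabla g(x_k)'(x_k-x^*),\ \ (x_k-x^*)\nabla f(g(x_k))',\ \ x_k-x^*\Big).$$

This is a bounded Lipschitz function of $x_k$, so $h_k=\mathcal O(1)$ and $h_{k+1}-h_k=\mathcal O(\alpha_k)$. Expanding $\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\alpha_kG_k\|^2$ and using the convexity of $F$ gives

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha_k\big(F(x_k)-F^*\big)-\alpha_kh_k'\xi_k+\mathcal O\big(\alpha_k(\|e_k\|+\beta_k+\alpha_k)\big).\tag{10}$$

The error term is $\mathcal O(\delta_k)$, since $\alpha_k\le r_k$. Next, (8) says that $r_kz_{k+1}=r_kz_k+\alpha_k(\xi_k-z_k)$, so

$$r_{k+1}h_{k+1}'z_{k+1}=r_kh_k'z_k+\alpha_kh_k'\xi_k-\alpha_kh_k'z_k+(r_{k+1}h_{k+1}-r_kh_k)'z_{k+1}.\tag{11}$$

The last two terms are $\mathcal O(\alpha_k\|z_k\|)$ and $\mathcal O(|r_{k+1}-r_k|+\alpha_kr_k)$, so both are $\mathcal O(\delta_k)$. When we add (10) and (11), the term $\alpha_kh_k'\xi_k$ cancels. This proves (9) with $J_k=\|x_k-x^*\|^2+r_kh_k'z_k$. ■

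### 4.2 Almost Sure Convergence

We use a familiar fact about real sequences:

$(\ast)$ *If $a_k$ is bounded below and $a_{k+1}\le a_k-u_k+b_k$, where $u_k,b_k\ge0$ and $\sum_kb_k<\infty$, then $a_k$ converges and $\sum_ku_k<\infty$.*

Indeed, $a_k+\sum_{j\ge k}b_j$ is bounded below and falls by at least $u_k$ at step $k$.

**Proof of Theorem 1.** Choose $\gamma_k=\alpha_k^{2/3}$. Then $r_k=\alpha_k^{1/3}$ tends monotonically to $0$, and

$$\gamma_k^2=\alpha_kr_k=\alpha_k^{4/3}=\Big(\frac{\alpha_k^2}{\beta_k}\Big)^{2/3}\big(\beta_k^2\big)^{1/3}\le\frac{\alpha_k^2}{\beta_k}+\beta_k^2,\tag{12}$$

which is summable by (5). By Lemmas 1 and 2, the series

$$\sum_{k=0}^\infty\big(\gamma_k\|z_k\|^2+\beta_k\|e_k\|^2\big)\tag{13}$$

has finite mean, so it is finite with probability 1. Fix a sample path on which it is finite. The rest of the proof is deterministic.

We have

$$\alpha_k\|e_k\|\le\beta_k\|e_k\|^2+\frac{\alpha_k^2}{\beta_k},\qquad\alpha_k\|z_k\|\le\gamma_k\|z_k\|^2+\alpha_kr_k,\qquad\alpha_k\beta_k\le\alpha_k^2+\beta_k^2.$$

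The right sides are summable by (5), (12), and (13), and $\sum_k|r_{k+1}-r_k|=r_0$. Thus $\sum_k\delta_k<\infty$. Apply $(\ast)$ to (9). Since $r_k\to0$, we find that $\|x_k-x^*\|$ converges for every optimal $x^*$, and that $\sum_k\alpha_k(F(x_k)-F^*)<\infty$.

Because $\sum_k\alpha_k=\infty$, we have $\liminf_kF(x_k)=F^*$. By compactness, a subsequence of $\{x_k\}$ converges to an optimal point $\hat x$. The sequence $\|x_k-\hat x\|$ converges and has a subsequence tending to $0$, so $x_k\to\hat x$.

Finally, $\|e_{k+1}\|\le\|e_k\|+\mathcal O(\alpha_k+\beta_k)$ by (7). Since $e_k$ is bounded, cubing gives

$$\|e_{k+1}\|^3\le\|e_k\|^3+\mathcal O\big(\alpha_k\|e_k\|+\beta_k\|e_k\|^2+\alpha_k^2+\beta_k^2\big).$$

The error term is summable, so $\|e_k\|$ converges by $(\ast)$. The limit is $0$, because $\sum_k\beta_k\|e_k\|^2<\infty$ and $\sum_k\beta_k=\infty$. By (7), $y_{k+1}-g(x_k)\to0$. ■

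The series (13) does not involve $x^*$. One null set therefore serves all optimal solutions, and the path-dependent choice $x^*=\hat x$ needs no further justification.

### 4.3 Constant Stepsize Error Bounds

**Proof of Theorems 2 and 3.** Since $F$ is bounded on $X$, Theorem 2 is trivial when $\alpha>\beta$. Let $\alpha\le\beta$ and choose $\gamma_k\equiv\beta$. Then $r_k\equiv\alpha/\beta\le1$ and $J_k=\mathcal O(1)$. Sum (9) over $k=0,\dots,T$ and divide by $2T\alpha$. Using $F(x_0)\ge F^*$ and the convexity of $F$, we obtain

$$F(\bar x_T)-F^*\le\mathcal O\bigg(\frac1{T\alpha}+\beta+\frac\alpha\beta+\frac1T\sum_{k=0}^T\big(\|e_k\|+\|z_k\|\big)\bigg).$$

By the Cauchy–Schwarz inequality and Lemmas 1 and 2,

$$\frac1T\,\mathbf E\sum_{k=0}^T\big(\|e_k\|+\|z_k\|\big)\le\mathcal O\Big(\frac1{\sqrt{T\beta}}+\frac\alpha\beta+\sigma\sqrt\beta\Big).$$

Theorem 2 follows, because $1/\sqrt{T\beta}\le1/(T\alpha)+\alpha/\beta$ and $\beta\le\sqrt\beta$. With the stepsizes of Theorem 3, each of $1/(T\alpha)$, $\alpha/\beta$, and $\sqrt\beta$ equals $T^{-1/4}$. ■

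## 5 SUMMARY

Almost sure convergence of SCGD under Markov noise reduces to the finiteness of one nonnegative series, (13), which follows from a second-moment computation. The argument needs no block condition on the stepsizes, and it applies to any bounded noise satisfying the correlation bound (4). It also shows that SCGD keeps, under Markov sampling, the $\mathcal O(T^{-1/4})$ error bound known for independent samples.
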